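\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sym}{\mathop{\mathbf{sym}}\nolimits}
\newcommand{\conv}{\mathop{\mathbf{conv}}\nolimits}
\newcommand{\tr}{\operatorname{tr}}

\title{The Price of a Common Center in Rounding of a Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal rounding factor $\rho(S)$ of a convex body $S\subset\R^n$ is the least $\rho$ for which
\[
 c+E\subseteq S\subseteq c+\rho E
\]
holds for some point $c$ and some origin-centered ellipsoid $E$. If the two ellipsoids may have different centers, the least factor is the Banach--Mazur distance $d(S)$ to the Euclidean ball. We ask how much the common center can cost. The elementary bound is $\rho(S)\le2d(S)-1$. We determine the exact dimension-free bound: if $d(S)=w^3-w+1$ with $w\ge1$, then
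\[
 \rho(S)\le w\sqrt{w^4+w^2-1}\,,
\]
and this is best possible for every $w$. Hence the supremum of $\rho(S)/d(S)$ is $1.3114\ldots$, and for large $d(S)$ the worst additive loss is asymptotic to $\frac32d(S)^{1/3}$. The rounding is a rank-one modification of the given inner ellipsoid, obtained from one convex optimization problem.

We also show how the loss depends on dimension and symmetry. In dimension $n$, the supremum of $\rho(S)-d(S)$ is $(n/2)^{1/3}+O(1)$. For bodies with symmetry at least $\alpha$, the term $\frac32d(S)^{1/3}$ is multiplied by $\eta^{2/3}$, where $\eta=\min\{\frac1\alpha-1,\,1-\frac{\alpha d(S)^2}{n}\}$. The resulting bound is tight up to an additive constant whenever $\alpha\ge n^{-1/3}$.
\end{abstract}

\section{Introduction}

Consider a convex body $S\subset\R^n$, that is, a compact convex set with interior points. There are two standard ways to place $S$ between two copies of an origin-centered ellipsoid $E$. In the first, the copies share a center:
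\begin{equation}\label{eq:rounding}
 c+E\subseteq S\subseteq c+\rho E\,.
\end{equation}
Then $c+E$ is called a \emph{$\rho$-rounding} of $S$, and we write $\rho(S)$ for the least possible factor. In the second, the centers are chosen separately:
\begin{equation}\label{eq:bm}
 p+E\subseteq S\subseteq q+RE\,.
\end{equation}
The least possible $R$ is the Banach--Mazur distance from $S$ to the Euclidean ball, which we denote by $d(S)$. Both minima are attained, and $1\le d(S)\le\rho(S)$. Algorithms for integer and convex optimization use \eqref{eq:rounding} \citep{Lenstra,GLS}, while convex geometry usually works with \eqref{eq:bm}. See \citet{LS} for a survey of the Banach--Mazur distance, and \citet{GK} for a characterization of the optimal configurations in \eqref{eq:bm}.

The two quantities agree on centrally symmetric bodies. Both are at most $n$ \citep{John}, and both equal $n$ for a simplex. They also satisfy the same bound in terms of the symmetry
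\[
 \sym(S):=\max\{\alpha\ge0:\ -\alpha(S-x)\subseteq S-x\text{ for some }x\in S\}\,.
\]
Indeed, settling two readings of a conjecture of \citet{BF}, \citet{BGG} proved that $d(S)\le\sqrt{n/\sym(S)}$, and \citet{XF} proved that $\rho(S)\le\sqrt{n/\sym(S)}$. The first proof uses the minimum-volume covering ellipsoid, for which the concentric statement is false. The second obtains a common center by regularizing the covering ellipsoid problem. These results bound the two quantities separately, and they leave open how far apart $\rho(S)$ and $d(S)$ can be for one and the same body.

\citet[Section~2]{LS} point out that the concentric and nonconcentric forms of John's theorem are not formally equivalent. The only general comparison known to us is
\begin{equation}\label{eq:trivial}
 \rho(S)\le2d(S)-1\,,
\end{equation}
which holds because \eqref{eq:bm} forces $q-p\in(R-1)E$. \citet{XF} mention this factor $2$ when comparing their theorem with that of \citet{BGG}. If the shape of $E$ is kept, nothing better is possible. For $n\ge2$, the convex hull of the unit ball and a point of norm $2R-1$ satisfies \eqref{eq:bm} with $E$ the unit ball, but the angle at its apex forces every concentric pair of balls to have ratio at least $2R-1$.

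We show that changing the shape removes almost all of this loss, and we find exactly how much remains. Define an increasing function $\Phi$ on $[1,\infty)$ by
\begin{equation}\label{eq:Phi}
 \Phi(w^3-w+1):=w\sqrt{w^4+w^2-1}\,,\qquad w\ge1\,.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Every convex body $S$ satisfies $\rho(S)\le\Phi(d(S))$. For every $R\ge1$, the supremum of $\rho(S)$ over convex bodies of all dimensions with $d(S)\le R$ equals $\Phi(R)$. Consequently,
\[
 \sup_S\frac{\rho(S)}{d(S)}=\frac{w_0^2}{\sqrt{w_0^3-w_0+1}}=1.3114\ldots\,,
\]
where $w_0=1.4655\ldots$ is the real root of $w^3=w^2+1$.
\end{theorem}

Since $\Phi'(1)=2$, the bound \eqref{eq:trivial} is correct to first order for bodies very close to an ellipsoid. At the other extreme,
\[
 \Phi(R)=R+\tfrac32R^{1/3}-1+O(R^{-1/3})\qquad\text{as }R\to\infty\,.
\]
Thus every estimate $d(S)\le R$, however it was obtained, yields a rounding with factor $(1+o(1))R$. Our second result describes how the cube-root term depends on dimension and symmetry.

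\begin{theorem}\label{thm:sym}
Let $0<\alpha\le1$ and $1\le R\le\sqrt{n/\alpha}$, and set
\begin{equation}\label{eq:eta}
 \eta:=\min\Big\{\frac1\alpha-1,\ 1-\frac{\alpha R^2}{n}\Big\}\,.
\end{equation}
Every convex body $S\subset\R^n$ with $\sym(S)\ge\alpha$ and $d(S)\le R$ satisfies
\begin{equation}\label{eq:sym}
 \rho(S)\le R+\tfrac32\,\eta^{2/3}R^{1/3}+3\,.
\end{equation}
If $\alpha\ge n^{-1/3}$, then for some such body the two sides of \eqref{eq:sym} differ by at most $15$.
\end{theorem}

By the results quoted above, one may always take $\alpha=\sym(S)$ and $R=d(S)$. The cube-root term vanishes in the two cases where $\rho(S)=d(S)$ was already known, namely $\sym(S)=1$ and $d(S)=\sqrt{n/\sym(S)}$. There is also a threshold: when the dimension is unrestricted, symmetry reduces the worst-case cube-root term only once it exceeds $\frac12$. In terms of the dimension alone we obtain the following.

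\begin{corollary}\label{cor:dim}
For every $n\ge1$, with the supremum taken over convex bodies in $\R^n$,
\[
 (n/2)^{1/3}-6\ \le\ \sup_S\,\big(\rho(S)-d(S)\big)\ \le\ (n/2)^{1/3}+3\,.
\]
\end{corollary}

Section~\ref{sec:ball} proves the upper bound in Theorem~\ref{thm:main} by means of a regularized covering ball problem. Section~\ref{sec:sym} proves \eqref{eq:sym} by a fixed-point argument. Section~\ref{sec:sharp} constructs the bodies needed for all of the lower bounds. For $\alpha<n^{-1/3}$ it gives a slightly weaker lower bound, and we do not claim that \eqref{eq:sym} is tight up to a constant throughout that range.

Several of our tools come from earlier work. Regularizing the center of a covering problem is the idea of \citet{XF}, although our objective and our regularizer differ from theirs. One of our extremal families also builds on their convex hull of a simplex and its scaled reflection. Inscribing an ellipsoid in the convex hull of a ball and a point is a classical step in proofs of John's theorem, and it is used algorithmically by \citet{MMO}. The fixed-point step is the standard argument for variational inequalities \citep{HS}.

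\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $B_2^n$ for its unit ball, and $t_+:=\max\{t,0\}$. For $Q\succ0$, let $E_Q:=\{x:x^\top Qx\le1\}$. The \emph{slack} of a point $x\in S$ in the direction $h$ is
\[
 \phi_x(h):=\max_{x'\in S}\langle h,x'-x\rangle\,.
\]
It is nonnegative and affine in $x$. For $c\in S$, we have $c+E_Q\subseteq S$ if and only if $h^\top Q^{-1}h\le\phi_c(h)^2$ for all $h$. All random vectors take finitely many values, and $\Ex$ denotes expectation.

\section{A center-regularized covering ball}\label{sec:ball}

This section turns a nonconcentric pair of ellipsoids into a rounding. After an affine change of coordinates, \eqref{eq:bm} reads
\begin{equation}\label{eq:normal}
 B_2^n\subseteq S\subseteq z+RB_2^n\,,
\end{equation}
and necessarily $\|z\|\le R-1$.

Let $\widehat S:=\conv\{(x,\|x\|^2):x\in S\}$, a compact convex set. Maximizing $t-\|y\|^2$ over $(y,t)\in\widehat S$ is the usual dual of the smallest covering ball problem. Maximizing $t$ instead gives the smallest covering ball centered at the origin. Our objective lies between these two. For a parameter $k>1$, define
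\[
 g_k(L):=\begin{cases}0&\text{if }0\le L\le k\,,\\[2pt]
 L^2-k^2-2k(k-1)\log\dfrac{L-1}{k-1}&\text{if }L\ge k\,.\end{cases}
\]
For $L\ge k$, the derivative $g_k'(L)=2L-\frac{2k(k-1)}{L-1}$ is increasing, and it vanishes at $L=k$. Hence $y\mapsto g_k(\|y\|)$ is convex and continuously differentiable, and
\begin{equation}\tag{$\mathrm P_k$}\label{eq:P}
 \operatorname*{maximize}_{y,\,t}\quad t-g_k(\|y\|)\qquad\text{subject to}\quad(y,t)\in\widehat S
\end{equation}
is a convex optimization problem whose optimum is attained.

We associate an ellipsoid $c+E_Q$ with each $y\in S$. Let $L:=\|y\|$. If $L\le k$, set $c:=0$ and $Q:=I$. If $L>k$, set $\hat y:=y/L$ and
\begin{equation}\label{eq:ellipsoid}
\begin{gathered}
 \lambda:=\frac{L+1}{k+1}\,,\qquad b^2:=\frac{(L+1)(k-1)}{(L-1)(k+1)}\,,\\
 c:=(\lambda-1)\hat y\,,\qquad Q:=\lambda^{-2}\hat y\hat y^\top+b^{-2}(I-\hat y\hat y^\top)\,.
\end{gathered}
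\end{equation}
In the second case $b^2<1<\lambda$ and $y-c=k\lambda\hat y$.

\begin{lemma}\label{lem:ball}
Suppose that \eqref{eq:normal} holds, and let $(y,t)$ be an optimal solution of \eqref{eq:P}. Then the ellipsoid $c+E_Q$ associated with $y$ is a rounding of $S$ with factor $\sqrt{F_R(k)}$, where
\[
 F_R(k):=k^2+(R-1)^2\,\frac{k+1}{k-1}\,.
\]
\end{lemma}

Suppose that $R=w^3-w+1$ with $w>1$. The function $F_R$ is convex on $(1,\infty)$, and its derivative vanishes when $k(k-1)^2=(R-1)^2$, that is, at $k=w^2$. Therefore
\begin{equation}\label{eq:minF}
 \min_{k>1}F_R(k)=F_R(w^2)=w^6+w^4-w^2=\Phi(R)^2\,.
\end{equation}
The case $R=1$ is trivial, so Lemma~\ref{lem:ball} gives the upper bound in Theorem~\ref{thm:main}.

\subsection{Computing the rounding for a polytope}

If $S=\conv\{a_1,\dots,a_m\}$, then \eqref{eq:P} asks to maximize the differentiable concave function
\[
 \sum_{i=1}^mu_i\|a_i\|^2-g_k\Big(\Big\|\sum_{i=1}^mu_ia_i\Big\|\Big)
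\]
over weights $u_i\ge0$ that sum to $1$. This problem has no matrix variable, and the outer center $z$ does not appear in it. Given a solution for $k=w^2$, the rounding is read off from \eqref{eq:ellipsoid}. Remark~\ref{rem:H} gives a slightly weaker construction for polytopes described by inequalities.

\subsection{Inner and outer ellipsoids}

The inner containment needs only that $y\in S$.

\begin{lemma}\label{lem:inner}
If $B_2^n\subseteq S$ and $y\in S$, then the ellipsoid associated with $y$ is contained in $S$.
\end{lemma}

\begin{proof}
We may assume that $L>k$. Let $h$ be a unit vector and $\tau:=\langle h,\hat y\rangle$. Then $h^\top Q^{-1}h=\lambda^2\tau^2+b^2(1-\tau^2)$. Since $S$ contains $B_2^n$ and $y$,
\[
 \phi_c(h)\ge\max\{1,L\tau\}-(\lambda-1)\tau\ge0\,.
\]
By \eqref{eq:ellipsoid}, $b^2(L-1)=L+1-2\lambda$ and $b^2(L^2-1)=(k^2-1)\lambda^2$. These relations give
\begin{align*}
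 \big(1-(\lambda-1)\tau\big)^2-h^\top Q^{-1}h&=(1-b^2)(1+\tau)(1-L\tau)\,,\\
 \big(L\tau-(\lambda-1)\tau\big)^2-h^\top Q^{-1}h&=b^2(L^2\tau^2-1)\,.
\end{align*}
The first expression is nonnegative when $L\tau\le1$, and the second when $L\tau\ge1$. In both cases $h^\top Q^{-1}h\le\phi_c(h)^2$.
\end{proof}

The outer containment comes from the optimality condition of \eqref{eq:P}.

\begin{lemma}\label{lem:outer}
Let $(y,t)$ be optimal for \eqref{eq:P}, and let $V:=t-L^2$. For every $x\in S$,
\[
 (x-c)^\top Q(x-c)\le\begin{cases}L^2+V&\text{if }L\le k\,,\\ k^2+V/b^2&\text{if }L>k\,.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $2\zeta$ be the gradient of $g_k(\|\cdot\|)$ at $y$. First-order optimality in the direction of $(x,\|x\|^2)\in\widehat S$ gives $\|x\|^2-t-2\langle\zeta,x-y\rangle\le0$. If $L\le k$, then $\zeta=0$ and this is the claim. In general the inequality can be written as
\begin{equation}\label{eq:opt}
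 \|x-y\|^2+2\langle y-\zeta,x-y\rangle\le V\,.
\end{equation}
If $L>k$, the choice of $g_k$ ensures that
\[
 y-\zeta=\frac{k(k-1)}{L-1}\,\hat y=\frac{b^2k}{\lambda}\,\hat y=b^2Q(y-c)\,.
\]
Also $(y-c)^\top Q(y-c)=k^2$ and $Q\preceq b^{-2}I$. Expanding around $y$ and using \eqref{eq:opt}, we obtain
\[
 (x-c)^\top Q(x-c)\le k^2+\frac{2\langle y-\zeta,x-y\rangle+\|x-y\|^2}{b^2}\le k^2+\frac V{b^2}\,.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ball}}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Since $y\in S$, Lemma~\ref{lem:inner} gives the inner containment. It remains to estimate the bounds in Lemma~\ref{lem:outer}. By \eqref{eq:normal}, the linear inequality $t-2\langle z,y\rangle+\|z\|^2\le R^2$ is valid on $\widehat S$. Together with $\|z\|\le R-1$, it gives
\[
 V\le R^2-\|y-z\|^2\le\overline V(L):=R^2-(L-R+1)_+^2\,.
\]
We claim that
\begin{equation}\label{eq:Vbar}
 \overline V(\ell)\,\frac{\ell-1}{\ell+1}\le(R-1)^2\qquad\text{for all }\ell\ge1\,.
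\end{equation}
If $\ell\ge R-1$, the left side equals $(2R-1-\ell)(\ell-1)=(R-1)^2-(\ell-R)^2$. If $1\le\ell\le R-1$, it is at most $R(R-2)$. This proves the claim.

If $L>k$, then \eqref{eq:Vbar} with $\ell=L$ gives $k^2+V/b^2\le F_R(k)$. If $L\le k$, we use that $\ell^2+\overline V(\ell)$ is nondecreasing for $\ell\ge0$. Then \eqref{eq:Vbar} with $\ell=k$ gives $L^2+V\le k^2+\overline V(k)\le F_R(k)$.
\end{proof}

\section{Dependence on symmetry and dimension}\label{sec:sym}

The upper bounds in Theorem~\ref{thm:sym} and Corollary~\ref{cor:dim} follow from the next lemma.

\begin{lemma}\label{lem:sym}
Let $S$, $\alpha$, $R$, and $\eta$ be as in Theorem~\ref{thm:sym}. For every $k>2+\eta$,
\[
 \rho(S)^2\le k^2+R^2\,\frac{k^2-1}{(k-\eta)^2-4}\,.
\]
\end{lemma}

The proof has two parts. For each distribution on $S$ we construct an inscribed ellipsoid that satisfies the outer containment on average. A fixed-point argument then selects one that satisfies it everywhere. Unlike Section~\ref{sec:ball}, this argument does not provide an efficient algorithm.

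\subsection{Roundings from containment on average}

Let $\mathcal M:=\conv\{(x,xx^\top):x\in S\}$, a compact convex set. Every $\mu=(y,Y)\in\mathcal M$ has the form $(\Ex X,\Ex XX^\top)$ for a random point $X\in S$. The expectation of a quadratic function of $X$ depends only on $\mu$, and we denote it by $\Ex_\mu$.

\begin{lemma}\label{lem:fixed}
Suppose that $c_\mu\in\R^n$ and $Q_\mu\succ0$ depend continuously on $\mu\in\mathcal M$ and satisfy
\[
 c_\mu+E_{Q_\mu}\subseteq S\qquad\text{and}\qquad\Ex_\mu(X-c_\mu)^\top Q_\mu(X-c_\mu)\le\rho^2
\]
for every $\mu$. Then one of these ellipsoids is a $\rho$-rounding of $S$.
\end{lemma}

\begin{proof}
For fixed $\mu$, the function $\ell_\mu(\nu):=\Ex_\nu(X-c_\mu)^\top Q_\mu(X-c_\mu)$ is affine in $\nu$, with gradient $G(\mu):=(-2Q_\mu c_\mu,Q_\mu)$. Let $\Pi$ be the Euclidean projection onto $\mathcal M$. By Brouwer's theorem, the map $\mu\mapsto\Pi(\mu+G(\mu))$ has a fixed point. At this point $\langle G(\mu),\nu-\mu\rangle\le0$ for all $\nu\in\mathcal M$. Taking $\nu=(x,xx^\top)$ with $x\in S$ gives
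\[
 (x-c_\mu)^\top Q_\mu(x-c_\mu)=\ell_\mu(\nu)\le\ell_\mu(\mu)\le\rho^2\,.\qedhere
\]
\end{proof}

The next lemma stretches an ellipsoid toward a given point $y$. It is a version of the classical fact that the distances from the two foci of an ellipse to a tangent line have a constant product.

\begin{lemma}\label{lem:foci}
Let $p,y\in S$, $k>1$, and $M\succ0$. Suppose that
\begin{equation}\label{eq:foci}
 h^\top Mh\le\phi_p(h)\,\frac{(k-1)\phi_p(h)+2\phi_y(h)}{k+1}\qquad\text{for all }h\,.
\end{equation}
Set $v:=\frac{y-p}{k+1}$, $c:=p+v$, and $Q:=(M+vv^\top)^{-1}$. Then $c+E_Q\subseteq S$, and
\begin{equation}\label{eq:fociouter}
 (x-c)^\top Q(x-c)\le k^2+(x-y)^\top M^{-1}(x-y)\qquad\text{for all }x\in\R^n\,.
\end{equation}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:foci} equals $\phi_{c-v}(h)\phi_{c+v}(h)=\phi_c(h)^2-\langle h,v\rangle^2$. This proves the containment. Next, $x-c=kv+(x-y)$, so the Cauchy--Schwarz inequality gives
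\[
 \langle h,x-c\rangle^2\le\big(k^2+(x-y)^\top M^{-1}(x-y)\big)\big(\langle h,v\rangle^2+h^\top Mh\big)\,.
\]
Taking $h=Q(x-c)$ proves \eqref{eq:fociouter}.
\end{proof}

\begin{remark}[Polytopes described by inequalities]\label{rem:H}
Under \eqref{eq:normal}, let $y$ be the Euclidean projection of $z$ onto $S$, so that $S\subseteq y+RB_2^n$. Lemma~\ref{lem:foci} applies with $p=0$ and $M=\frac{k-1}{k+1}I$, and gives a rounding with factor $\sqrt{F_{R+1}(k)}$. Thus one projection suffices to obtain the factor $\Phi(R+1)=R+\frac32R^{1/3}+O(1)$. For a polytope described by inequalities, this projection is a convex quadratic program.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:sym} and of the upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Assume \eqref{eq:normal}. Since $\sym(S)\ge\alpha$, there is a point $x^s$ such that $x^-:=x^s-\alpha(x-x^s)$ belongs to $S$ for every $x\in S$. Let $\mu=(y,Y)\in\mathcal M$, and let $\Sigma:=Y-yy^\top\succeq0$ be its covariance matrix. Then $\tr\Sigma\le\Ex_\mu\|X-z\|^2\le R^2$. Moreover, for every $h$,
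\begin{equation}\label{eq:three}
 \phi_{y^-}(h)\ge\alpha\phi_y(-h)\,,\qquad
 \phi_y(h)+\phi_y(-h)\ge2\|h\|\,,\qquad
 \phi_y(h)\phi_y(-h)\ge h^\top\Sigma h\,.
\end{equation}
The first inequality follows from $x^--y^-=-\alpha(x-y)$, and the second from $B_2^n\subseteq S$. The third is the inequality of \citet{BD}. To obtain it, note that $\xi:=\langle h,X-y\rangle$ has mean zero, and take expectations in $(\phi_y(h)-\xi)(\phi_y(-h)+\xi)\ge0$.

According to which term attains the minimum in \eqref{eq:eta}, define
\begin{align*}
 \text{Case A:}\quad&\gamma:=1/\alpha=1+\eta\,, &W&:=I\,;\\
 \text{Case B:}\quad&\gamma:=\alpha R^2/n=1-\eta\,, &W&:=\sqrt{\gamma\alpha}\,\Sigma^{1/2}\,.
\end{align*}
In both cases \eqref{eq:three} gives $\gamma\phi_{y^-}(h)+\phi_y(h)\ge2\|Wh\|$, where Case B uses the arithmetic--geometric mean inequality. Hence
\begin{equation}\label{eq:W}
 \|h\|\big(\gamma\phi_{y^-}(h)+\phi_y(h)\big)\ge2h^\top Wh\,.
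\end{equation}
Now set
\[
 \beta:=k-1-\gamma>0\,,\qquad p:=\frac{\gamma}{k-1}\,y^-\in S\,,\qquad M:=\frac{\beta(\beta I+4W)}{k^2-1}\succ0\,.
\]
Suppressing the argument $h$, we have $(k-1)\phi_p=\beta\phi_0+\gamma\phi_{y^-}\ge\beta\|h\|+\gamma\phi_{y^-}$. Therefore $k^2-1$ times the right side of \eqref{eq:foci} is at least
\begin{align*}
 \big(\beta\|h\|+\gamma\phi_{y^-}\big)\big(\beta\|h\|+\gamma\phi_{y^-}+2\phi_y\big)
 &\ge\beta^2\|h\|^2+2\beta\|h\|\big(\gamma\phi_{y^-}+\phi_y\big)\\
 &\ge(k^2-1)\,h^\top Mh\,,
\end{align*}
where the last step is \eqref{eq:W}. Lemma~\ref{lem:foci} now gives an ellipsoid $c_\mu+E_{Q_\mu}\subseteq S$, which depends continuously on $\mu$. Averaging \eqref{eq:fociouter} shows that
\[
 \Ex_\mu(X-c_\mu)^\top Q_\mu(X-c_\mu)\le k^2+\frac{k^2-1}{\beta}\tr\big((\beta I+4W)^{-1}\Sigma\big)\,.
\]

In Case A, the trace is at most $R^2/(\beta+4)$, and $\beta(\beta+4)=(k-\eta)^2-4$.

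In Case B, the trace is $\sum_{i=1}^nf(\sigma_i)$, where the $\sigma_i$ are the eigenvalues of $\Sigma$, $f(\sigma):=\sigma/D(\sigma)$, and $D(\sigma):=\beta+4\sqrt{\gamma\alpha\sigma}$. The derivative $f'=\frac1{2D}+\frac{\beta}{2D^2}$ is positive and decreasing. By Jensen's inequality, the trace is at most $nf(R^2/n)=R^2/(\beta+4\gamma)$. Finally,
\[
 \beta(\beta+4\gamma)=(k-\eta)^2-4\gamma^2\ge(k-\eta)^2-4\,.
\]
In both cases Lemma~\ref{lem:fixed} completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sym}]
Let $T:=\eta^{2/3}R^{1/3}$ and $\omega:=\sqrt{R(T+4)}\ge2$, and choose $k:=\eta+\sqrt{\omega^2+4}$. Since $0\le\eta\le1$ and $\sqrt{\omega^2+4}\le\omega+1$, we have $k^2-1\le\omega^2+2\eta\omega+6$. Lemma~\ref{lem:sym} gives
\[
 \rho(S)^2\le\omega^2+2\eta\omega+7+R^2+\frac{2\eta R^2}{\omega}+\frac{6R^2}{\omega^2}\,.
\]
Here $\eta R^2=(RT)^{3/2}\le RT\omega$ and $\omega^2\ge4R$. Also $\eta\omega\le\eta\sqrt{RT}+2\eta\sqrt R=T^2+2T^{3/2}$. Thus
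\[
 \rho(S)^2\le R^2+3RT+\tfrac{11}2R+2T^2+4T^{3/2}+7\le\big(R+\tfrac32T+3\big)^2\,.
\]
The last inequality follows from $3T^{3/2}\le\frac14T^2+9T$ and $T^{3/2}\le\sqrt R\le\frac12R+2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Corollary~\ref{cor:dim}]
Let $R:=d(S)$, so that $R\le n$ by John's theorem. Under \eqref{eq:normal}, the map $x\mapsto(z-x)/R$ sends $S$ into itself and fixes $z/(R+1)\in S$. Hence $\sym(S)\ge1/R$, and \eqref{eq:sym} applies with $\alpha=1/R$. Then $\eta^2R\le(1-R/n)^2R\le4n/27$, and $\frac32(4n/27)^{1/3}=(n/2)^{1/3}$.
\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}

The bodies in this section pull the two centers in opposite directions along one axis. Their cross-sections contain the largest balls near the bottom, while their most distant points lie at the top.

\begin{theorem}\label{thm:sharp}
The following bodies exist.
\begin{enumerate}
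\item[(i)] For $R>1$ and $n>1+(R-1)^2$, there is a convex body $S\subset\R^n$ with $d(S)\le R$ and
\[
 \rho(S)\ge\Big(1+\frac{2(R-1)}{\sqrt{n-1}}\Big)^{-1}\Phi(R)\,.
\]
\item[(ii)] Let $0<\alpha\le1$ and $R\ge8$, and suppose that
\[
 \eta':=\min\Big\{\frac1\alpha-1,\ 1-\frac{\alpha R^2}{n}-\frac1{\alpha n}\Big\}\ge0\,.
\]
There is a convex body $S\subset\R^n$ with $\sym(S)\ge\alpha$, $d(S)\le R$, and
\[
 \rho(S)\ge R+\tfrac32(\eta')^{2/3}R^{1/3}-6\,.
\]
\item[(iii)] For every $n$, there is a convex body $S\subset\R^n$ with $\rho(S)-d(S)\ge(n/2)^{1/3}-6$.
\end{enumerate}
\end{theorem}

Throughout this section $N:=n-1$, and points of $\R^n$ are written as $(t,x)$ with $t\in\R$ and $x\in\R^N$. In the next two lemmas, $\eta$ is a free parameter.

\subsection{A lower bound for every rounding}

The following bound applies to all roundings, including those that do not share the symmetries of the body.

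\begin{lemma}\label{lem:cert}
Let $r>0$ and $0\le\eta\le1$. Let $a$ and $u$ be random vectors in $\R^N$ with
\[
 \Ex a=\Ex u=0\,,\qquad\|u\|=1\,,\qquad\Ex aa^\top=r^2\,\Ex uu^\top\,.
\]
Suppose that the convex body $S$ contains $(1,a)$ for every value of $a$. Suppose also that all $(t,x)\in S$ satisfy $0\le t\le1$ and $\eta t+\langle u,x\rangle\le1$ for every value of $u$. Then there is $k\ge1$ with $k+1>2\eta$ such that
\[
 \rho(S)^2\ge k^2+r^2\,\frac{k+1}{k+1-2\eta}\,.
\]
\end{lemma}

\begin{proof}
Let $c+E_Q$ be a $\rho(S)$-rounding. Set $y:=(1,0)$, $\hat u:=(0,u)$, and $k:=\sqrt{(y-c)^\top Q(y-c)}$. Since $y$ is not an interior point of $S$, we have $k\ge1$. Averaging the outer containment over the points $(1,a)$ gives
\begin{equation}\label{eq:avg}
 \rho(S)^2\ge k^2+r^2\,\Ex\,\hat u^\top Q\hat u\,.
\end{equation}
The point $c-(y-c)/k$ lies in $c+E_Q$, so its first coordinate is nonnegative. Hence the first coordinate of $c$ is at least $\frac1{k+1}$.

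Let $h:=(\eta,u)$ and $\psi:=1-\langle h,c\rangle$. The inner containment gives $\psi\ge\sqrt{h^\top Q^{-1}h}>0$. Since $\Ex u=0$, the harmonic mean $\bar\psi:=1/\Ex(1/\psi)$ satisfies
\begin{equation}\label{eq:psi}
 \bar\psi\le\Ex\psi\le1-\frac{\eta}{k+1}\,.
\end{equation}
Noting that $\langle h,y-c\rangle=\psi-1+\eta$, define
\[
 \theta:=\Ex\,\frac{\langle h,y-c\rangle}{\psi}=1-\frac{1-\eta}{\bar\psi}\,,\qquad
 \xi:=\frac h\psi-\frac{\theta}{k^2}\,Q(y-c)\,.
\]
Expanding the square gives $\Ex\,\xi^\top Q^{-1}\xi\le1-\theta^2/k^2$. Also $\Ex\langle\hat u,\xi\rangle=1/\bar\psi$, because $\Ex\hat u=0$ and $\langle\hat u,h\rangle=1$. By the Cauchy--Schwarz inequality,
\[
 1\le\big(\Ex\,\hat u^\top Q\hat u\big)\Big(\bar\psi^2-\frac{(\bar\psi-1+\eta)^2}{k^2}\Big)\,.
\]
Since $k\ge1$ and $\eta\le1$, the last factor is nondecreasing in $\bar\psi\ge0$. By \eqref{eq:psi} it is at most $1-\frac{2\eta}{k+1}$, which must therefore be positive. Substitution in \eqref{eq:avg} finishes the proof.
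\end{proof}

\subsection{A family with prescribed symmetry}

Let $a_1,\dots,a_n\in\R^N$ be unit vectors with $\langle a_i,a_j\rangle=-1/N$ for $i\ne j$, and let $\Delta$ be the regular simplex with these vertices. Then $\sum_ia_i=0$ and $\frac1n\sum_ia_ia_i^\top=\frac1NI$. Define
\begin{gather*}
 K_0:=\conv\big(B_2^N\cup(-\alpha r\Delta)\big)\,,\qquad K_1:=\conv\big((1-\eta)B_2^N\cup r\Delta\big)\,,\\
 S_{r,\alpha,\eta}:=\conv\big((\{0\}\times K_0)\cup(\{1\}\times K_1)\big)\,.
\end{gather*}

\begin{lemma}\label{lem:family}
Let $r\ge5$, $0<\alpha\le1$, and $0\le\eta\le\min\{1,\frac1\alpha-1\}$. Then $S:=S_{r,\alpha,\eta}$ satisfies $\sym(S)\ge\alpha$ and $d(S)\le r+3$. If there is a unit vector $u_0\in\R^N$ with
\begin{equation}\label{eq:u0}
 -\frac1\alpha\le r\langle u_0,a_i\rangle\le1-\eta\qquad\text{for }i=1,\dots,n\,,
\end{equation}
then $\rho(S)\ge r+\frac32\eta^{2/3}r^{1/3}-2$.
\end{lemma}

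\begin{proof}
The body $S$ contains the truncated cone $C:=\{(t,x):0\le t\le1,\ \eta t+\|x\|\le1\}$.

\emph{Symmetry.} The map $(t,x)\mapsto(\alpha(1-t),-\alpha x)$ is a homothety with ratio $-\alpha$ about $(\frac\alpha{1+\alpha},0)\in S$. It sends $\{1\}\times K_1$ into $\{0\}\times K_0$. It sends $\{0\}\times B_2^N$ into $C$, because $\eta\alpha+\alpha\le1$. It sends $(0,-\alpha ra_i)$ to $\alpha\,(1,\alpha ra_i)$, which lies between the points $(0,0)$ and $(1,\alpha ra_i)$ of $S$. Hence it maps $S$ into itself, and $\sym(S)\ge\alpha$.

\emph{Distance.} Let $\lambda:=(4+(1-\alpha^2)r^2)^{-1/2}\le\frac12$ and $b^2:=1-2\eta\lambda$. We have $\eta^2\le\frac43(1-\alpha^2)$. This follows from $\eta\le1$ when $\alpha\le\frac12$, and from $\eta\le\frac1\alpha-1$ when $\alpha\ge\frac12$. Therefore $b^2\ge1-\frac{4}{\sqrt3\,r}\ge1-\frac{12}{5r}$.

Let $E:=\{(t,x):t^2/\lambda^2+\|x\|^2/b^2\le1\}$. On $(\lambda,0)+E$ we have $0\le t\le1$ and
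\[
 \eta t+\|x\|\le\eta\lambda+\sqrt{\eta^2\lambda^2+b^2}=1\,,
\]
so $(\lambda,0)+E\subseteq C\subseteq S$. The function $(t-1)^2/\lambda^2+\|x\|^2/b^2$ is at most $r^2/b^2$ on $\{1\}\times K_1$. On $\{0\}\times K_0$ it is at most
\[
 4+(1-\alpha^2)r^2+\frac{1+\alpha^2r^2}{b^2}\le\frac{r^2+5}{b^2}\,.
\]
For $r\ge5$ we have $(r+3)^2(1-\frac{12}{5r})=r^2+3.6\,r-5.4-21.6/r\ge r^2+5$. Hence $S\subseteq(1,0)+(r+3)E$.

\emph{Rounding factor.} Let $a$ be uniform on $\{ra_1,\dots,ra_n\}$. Let $u$ be the image of $u_0$ under a uniformly random orthogonal symmetry of $\Delta$. These symmetries act irreducibly on $\R^N$ and have no common nonzero fixed vector, so $\Ex u=0$ and $\Ex uu^\top=\frac1NI$. Every value of $u$ satisfies \eqref{eq:u0}, and thus $\eta t+\langle u,x\rangle\le1$ on $S$. Lemma~\ref{lem:cert} gives
\[
 \rho(S)^2\ge k^2+r^2+\frac{2\eta r^2}{k+1}
\]
for some $k\ge1$. Let $T:=\eta^{2/3}r^{1/3}$. Using $\rho(S)\ge k$ and the arithmetic--geometric mean inequality,
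\[
 (\rho(S)+1)^2\ge r^2+(k+1)^2+\frac{2\eta r^2}{k+1}\ge r^2+3rT\,.
\]
Finally, $\sqrt{r^2+3rT}\ge r+\frac32T-\frac{9T^2}{8r}$, and $\frac{9T^2}{8r}\le\frac98r^{-1/3}<1$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sharp} and of the remaining assertions}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Let $r:=R-1$ and $\varepsilon:=r/\sqrt N<1$, and let $e_1,\dots,e_N$ be the standard basis of $\R^N$. Define
\begin{gather*}
 \mathcal E:=\Big\{(t,x):\big((R+1)t-1\big)^2+\frac{R+1}{R-1}\|x\|^2\le1\Big\}\,,\\
 S:=\conv\big(\mathcal E\cup\{(1,\pm re_i):1\le i\le N\}\big)\,.
\end{gather*}
The dilate $R\mathcal E$ contains $\mathcal E$, because $0\in\mathcal E$. It contains the points $(1,\pm re_i)$, because $1+\frac{R+1}{R-1}r^2=R^2$. Hence $d(S)\le R$.

On $\mathcal E$ we have $0\le t\le\frac2{R+1}\le1$ and $\|x\|^2\le(1-t)^2-(1-Rt)^2$, so $t+\|x\|\le1$. Thus Lemma~\ref{lem:cert} applies with $\eta=1-\varepsilon$, with $a$ uniform on $\{\pm re_i\}$, and with $u$ uniform on $\{\pm N^{-1/2}\}^N$. For the number $k\ge1$ that it provides, \eqref{eq:minF} gives
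\[
 (1+2\varepsilon)^2\rho(S)^2\ge(1+2\varepsilon)^2\Big(k^2+r^2\frac{k+1}{k-1+2\varepsilon}\Big)\ge F_R(k+2\varepsilon)\ge\Phi(R)^2\,.
\]

(ii) Let $r:=R-3\ge5$. From $\eta'\ge0$ we get $\frac{2R}n\le\frac{\alpha R^2}n+\frac1{\alpha n}\le1$. Hence $r^2/R^2\le1-3/R\le N/n$.

Let $s$ be a vertex of the polytope $\{s\in[-\frac1\alpha,1-\eta']^n:\sum_is_i=0\}$, which contains the origin. At most one coordinate of $s$ lies strictly between its bounds. Therefore
\[
 \frac{n(1-\eta')}\alpha-\|s\|^2=\sum_{i=1}^n(1-\eta'-s_i)\Big(s_i+\frac1\alpha\Big)\le\frac14\Big(1+\frac1\alpha\Big)^2\le\frac1{\alpha^2}\,.
\]
By the definition of $\eta'$, this gives $\|s\|^2\ge R^2\ge nr^2/N$. Shrink $s$ toward the origin until $\|s\|^2=nr^2/N$, and set $u_0:=\frac N{nr}\sum_is_ia_i$. Then $r\langle u_0,a_i\rangle=s_i$ for all $i$, and $\|u_0\|=1$. Thus \eqref{eq:u0} holds with $\eta'$ in place of $\eta$. Lemma~\ref{lem:family} shows that $S_{r,\alpha,\eta'}$ has the required properties, since $\frac32(R^{1/3}-r^{1/3})\le\frac32r^{-2/3}<1$.

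(iii) For $n<16$ the claimed bound is negative. For $n\ge16$, take $r=N/3$, $\alpha=1/r$, and $\eta=\frac23$. Then $u_0=-a_1$ satisfies \eqref{eq:u0}. By Lemma~\ref{lem:family}, the body $S=S_{r,\alpha,\eta}$ satisfies
\[
 \rho(S)-d(S)\ge\tfrac32(4N/27)^{1/3}-5=(N/2)^{1/3}-5\ge(n/2)^{1/3}-6\,.\qedhere
\]
\end{proof}

Part (iii) completes the proof of Corollary~\ref{cor:dim}.

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Letting $n\to\infty$ in part (i) shows that the supremum of $\rho(S)$ under the constraint $d(S)\le R$ equals $\Phi(R)$. Hence $\sup_S\rho(S)/d(S)=\sup_{R\ge1}\Phi(R)/R$. For $R=w^3-w+1$, differentiation gives
\[
 \frac{d}{dw}\,\frac{\Phi(R)^2}{R^2}=\frac{2w(3w^2-1)(1+w^2-w^3)}{R^3}\,.
\]
The maximum is therefore at $w=w_0$, where $\Phi(R)^2=w_0^4R$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:sym}]
Suppose that $\alpha\ge n^{-1/3}$, and set
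\[
 R':=\min\Big\{R,\ \sqrt{n/\alpha-1/\alpha^2}\Big\}\,.
\]
Then $R-R'\le(\alpha^3n)^{-1/2}\le1$. If $R'<8$, the right side of \eqref{eq:sym} is less than $16$, and the Euclidean ball suffices.

Otherwise apply part (ii) with $R'$ in place of $R$. The corresponding $\eta'$ satisfies $0\le\eta'\le1$ and $\eta\le\eta'+\frac1{\alpha n}$. Moreover, $(\alpha n)^{-2/3}R^{1/3}\le(\alpha^5n^3)^{-1/6}\le1$. Hence
\[
 \eta^{2/3}R^{1/3}\le(\eta')^{2/3}R^{1/3}+1\le(\eta')^{2/3}(R')^{1/3}+2\,.
\]
For the body given by part (ii), the two sides of \eqref{eq:sym} thus differ by at most $1+3+3+6=13$.
\end{proof}

\end{document}
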